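# Agnostic learning of Gaussian index models: an approximation scheme without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single-index model applies a link function to one linear feature of its input. For Gaussian inputs and arbitrary labels, polynomial-time algorithms are known to come within a universal constant factor of the optimal squared loss when the link is monotone. We remove monotonicity and lower the factor to $1+\alpha$, for any fixed $\alpha>0$. For an unknown link with at most $m$ monotone pieces, we reach loss $(1+\alpha)\,\mathrm{opt}+\varepsilon$ in dimension $d$ in time $(d/\varepsilon)^{\mathrm{poly}(m/\alpha)}$. We also obtain an approximation scheme for every fixed Lipschitz link. The proof extends to a constant number of indices, where it covers ReLU networks of constant size and Boolean functions of a constant number of halfspaces.

## 1 Introduction

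The single neuron $x\mapsto\sigma(u\cdot x)$ is the basic example of a model that has to learn a feature. In the agnostic setting, nothing is assumed about how the labels were produced, and the learner competes with the smallest squared loss $\mathrm{opt}$ attained in the model class. Even for Gaussian inputs, statistical query lower bounds indicate that loss $\mathrm{opt}+\varepsilon$ cannot be reached in polynomial time [10, 12]. The usual target is therefore $C\cdot\mathrm{opt}+\varepsilon$, and a universal constant $C$ is now known to be achievable for monotone links [21, 22].

This leaves two questions. Is a universal constant achievable for links that are not monotone, such as GELU, the absolute value, polynomials or bump functions? And how small can the constant be? We show that it can be taken arbitrarily close to one, uniformly over links with a bounded number of monotone pieces. The link may be unknown, discontinuous, or concentrated on a set of very small probability.

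Our algorithm keeps a guess for the hidden direction and examines the labels after subtracting their conditional mean along that guess. If this residual has small normalized correlation with the corresponding residual of the optimal model, then the guess already yields a $(1+\alpha)$-approximation. Otherwise, we extract a constant number of directions, one of which improves the guess. The difficulty in the second case is that the optimal model may have almost no energy in low Hermite degrees. We handle it by running gradient descent on an auxiliary convex function of a polynomial and reading the directions off the gradients along the path.

### 1.1 Related works

Constant-factor agnostic learners were obtained for the ReLU in [6] and for broader families of monotone links in [13], where the factor depends on the link. Guo and Vijayaraghavan [14] achieved a universal constant for the ReLU with arbitrary bias, and showed that correlational queries do not suffice for this. The closest results to ours are those of Zarifis, Wang, Diakonikolas and Diakonikolas. They give a universal constant for monotone links with a bounded moment of order greater than two, first when the link is known [22] and then when it is unknown [21]. For a known non-monotone link, the same authors obtain a factor that depends on its Hermite coefficients [20].

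Polynomial-time approximation schemes, meaning a factor $1+\alpha$ for each fixed $\alpha$, are known for halfspaces through the origin [5, 9] and for the ReLU without bias [6]. They use localization near one hyperplane, in the manner of [1].

For several indices, Chen, Klivans and Meka [4] learn noiseless ReLU networks in time polynomial in $d$ and exponential in $1/\varepsilon$. Polynomial dependence on $1/\varepsilon$ is known for one hidden layer of constant width, again without noise [3]. The works [7, 8] give robust learners that enlarge a subspace using moments conditioned on the cells of a grid. For intersections of $k$ halfspaces, [8] obtains error $k\,\widetilde O(\mathrm{opt})+\varepsilon$ in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(k/\varepsilon)}$.

We borrow conditioning on cells from [7, 8], and the gradient covariance matrix of a polynomial from [9]. Our reweighting is related to outlier removal [1, 11, 16]. Our regularity condition is an affine-invariant version of the smooth boundary condition of [2], and the passage from noise sensitivity to Hermite concentration follows [17].

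### 1.2 Main contributions

We define a class of tame links that contains all piecewise monotone functions (Section 2). Our main result, Theorem 1 in Section 4, constructs a polynomial-size list of directions without being told the link. For every tame link simultaneously, the list contains a direction whose loss is within a factor $1+\alpha$ of the best, up to an additive $\varepsilon$.

Section 5 derives approximation schemes for single-index models with known or unknown link. To our knowledge, the factor $1+\alpha$ is new already for monotone links and for halfspaces with arbitrary threshold. The argument works for any constant number of indices, so we present it in that generality. Section 6 explains why the exponent of $d$ must grow with both $1/\alpha$ and the number of pieces in the statistical query model.

## 2 Index models with tame links

Let $d\ge2$ and $1\le k\le d$. A *frame* is a matrix $U\in\mathbb R^{d\times k}$ with orthonormal columns. A *$k$-index model* is a function $x\mapsto\sigma(U^\top x)$, where the link $\sigma:\mathbb R^k\to\mathbb R$ is Borel. Single-index models are the case $k=1$.

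Write $\gamma$ for the standard Gaussian measure. For $S\subset\mathbb R^j$, let $\partial_tS$ be the set of points at distance less than $t$ from both $S$ and its complement.

**Definition 1.** Let $\Gamma\ge1$. A Borel function $g:\mathbb R^j\to\mathbb R$ is *$\Gamma$-regular* if
$$\gamma(\partial_t\{g>s\})\le\Gamma t\qquad\text{for all }s\in\mathbb R,\ t>0 .$$
A link $\sigma$ is *$\Gamma$-tame* if $\sigma\circ\varphi$ is $\Gamma$-regular for every affine map $\varphi:\mathbb R^j\to\mathbb R^k$ with $1\le j\le k$.

Both properties are preserved by adding a constant, multiplying by a positive constant, and clipping the values to an interval. We say that a link on $\mathbb R$ *has at most $m$ monotone pieces* if $\mathbb R$ can be partitioned into at most $m$ intervals on each of which it is monotone.

**Lemma 1.** *The following links are tame.*

1. *A link on $\mathbb R$ with at most $m$ monotone pieces, with $\Gamma=2m$.*
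2. *Any function of the indicators of $k$ halfspaces, with $\Gamma=k$.*
3. *A ReLU network with $q$ hidden neurons in total and arbitrary depth, weights and biases, with $\Gamma=(q+1)2^q$.*

*Proof.* Suppose that membership in $S$ is determined by the signs, in $\{-,0,+\}$, of $\Gamma$ affine functions. Every point of $\partial_tS$ is then within distance $t$ of one of at most $\Gamma$ hyperplanes, so $\gamma(\partial_tS)\le 2\Gamma t/\sqrt{2\pi}\le\Gamma t$. This description of $S$ is preserved by affine preimages.

In the first case, a superlevel set is a union of at most $m$ intervals. The second case is immediate. In the third, each of the $2^q$ activation patterns gives affine formulas for the $q$ preactivations and for the output minus $s$. Their signs determine the actual pattern, layer by layer, and then determine whether the output exceeds $s$. ∎

### 2.1 Agnostic learning

We observe independent copies of $(x,y)$, where $x\sim N(0,I_d)$ and $y$ is any real random variable with $\mathbb Ey^2<\infty$. For a class $\Sigma$ of links, define
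$$L(\sigma,U)=\mathbb E\,(y-\sigma(U^\top x))^2,\qquad \mathrm{opt}(\Sigma)=\inf_{\sigma\in\Sigma}\ \inf_U L(\sigma,U).$$
Given $\alpha\in(0,1]$ and $\varepsilon,\zeta\in(0,1/2]$, we want to reach loss $(1+\alpha)\,\mathrm{opt}(\Sigma)+\varepsilon$ with probability at least $1-\zeta$. Our bounds are expressed through
$$\Lambda=2k\Gamma/\alpha .$$
Running times refer to real arithmetic, with Gaussian quantiles and matrix decompositions available at polynomial cost. A known link is given by an evaluation oracle.

## 3 Preliminaries: Hermite expansions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of random variables, and $|\cdot|$ for the Euclidean norm. For a subspace $Z$, let $\Pi_Z$ be the orthogonal projection and $\mathbb E_Z$ the conditional expectation given $\Pi_Zx$. We identify $Z$ with $\mathbb R^{\dim Z}$ through an orthonormal basis.

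Let $\psi_\nu$, $\nu\in\mathbb N^j$, be the orthonormal Hermite polynomials on $\mathbb R^j$. For $g\in L^2(\gamma)$, write $g_n$ for its component of degree $n$, and $g_{>K}=\sum_{n>K}g_n$. Let $\mathcal P_n$ be the space of mean-zero polynomials of degree at most $n$ in the Gaussian input. Let $\mathsf T_n$ be the orthogonal projection of square-integrable random variables onto $\mathcal P_n$. The following facts are classical; see [19, Chapter 11] for background.

**Proposition 1.** *Let $z$ be standard Gaussian in $\mathbb R^j$.*

1. *If $z'$ is a $\rho$-correlated copy of $z$, then $\mathbb E\,g(z)g(z')=\sum_n\rho^n\|g_n\|^2$.*

2. *If $g$ is Lipschitz or a polynomial, then $\mathbb E|\nabla g|^2=\sum_n n\|g_n\|^2$. Consequently, for $G\in\mathcal P_K$, the matrix $\mathsf M(G)=K^{-1}\,\mathbb E[\nabla G\,\nabla G^\top]$ satisfies*
$$\operatorname{tr}\mathsf M(G)\le\|G\|^2,\qquad \operatorname{tr}(\Pi_Z\mathsf M(G))\ge\|\mathbb E_ZG\|^2/K. \tag{1}$$

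3. *Let $\kappa_n(z)=\sum_{|\nu|\le n}\psi_\nu(z)^2$. If $\dim Z=j$, $z=\Pi_Zx$ and $P\in\mathcal P_n$, then expanding $P$ in the $\psi_\nu(z)$ and applying Cauchy–Schwarz gives*
$$\mathbb E_Z[P^2]\le\kappa_n(z)\|P\|^2. \tag{2}$$

4. *Mehler's formula gives $\kappa_n(z)\le\rho^{-n}(1-\rho^2)^{-j/2}e^{\rho|z|^2/(1+\rho)}$ for $0<\rho<1$. The choices $\rho=n/(n+1)$ and $\rho=n/|z|^2$ yield*
$$\kappa_n(z)\le e\,(n+1)^{j/2}e^{|z|^2/2},\qquad \kappa_n(z)\le(4|z|^2/n)^n, \tag{3}$$
*the second bound holding when $n\ge j$ and $|z|^2\ge2n$.*

5. *For every positive integer $n$, $\ \mathbb E|z|^{2n}\le(j+2n)^n$.*

The spherical counterpart of item 1 is used in [15] to study least squares over the direction of one neuron. As in Lemma 1 of that paper, we will use rotation invariance to turn a comparison of losses into a comparison of correlations.

## 4 Analysis

Throughout this section, $|y|\le1$ and links take values in $[-1,1]$. Section 5 removes both restrictions. We first record that regular functions are insensitive to small perturbations of their input.

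**Lemma 2.** *Let $g:\mathbb R^j\to[-T,T]$ be $\Gamma$-regular. If $z$ is standard Gaussian and $z'$ is any random vector with $\mathbb E|z-z'|^2\le v$, then*
$$\|g(z)-g(z')\|^2\le8T^2(\Gamma^2v)^{1/3}.$$

*Proof.* If exactly one of $z,z'$ lies in $\{g>s\}$, then $z\in\partial_t\{g>s\}$ or $|z-z'|\ge t$. This has probability at most $\Gamma t+v/t^2$. Integrating over $s\in[-T,T]$ gives $\mathbb E|g(z)-g(z')|\le2T(\Gamma t+v/t^2)$. Now use $|g(z)-g(z')|\le2T$ and take $t=(v/\Gamma)^{1/3}$. ∎

Set $\eta=\alpha/5$ and $\beta=\eta^2/16$. Let $\ell$ be the least even integer with $\ell\ge\max\{k,\log_2(4/\beta)\}$. The next lemma says that the bounded part of a regular function has low degree, and that its large values lie in sets marked out by nonnegative polynomials of small norm.

**Lemma 3.** *There are $T>0$, $1\le H\le\Lambda^{O(k)}$ and an integer $K$ with $\max\{\ell,\Gamma^2/\eta^2\}<K\le\Lambda^{O(1)}$, depending only on $k,\Gamma,\alpha$, with the following property. Let $h:\mathbb R^j\to\mathbb R$ be $\Gamma$-regular, with $1\le j\le k$ and $\|h\|=1$.*

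**(a)** *The function $\bar h$ obtained by clipping $h$ to $[-T,T]$ satisfies $\|\bar h_{>K}\|\le\eta/4$.*

**(b)** *The set $\{|h|>T\}$ is covered by two Borel sets $S_\ell$ and $S_K$. For each $n\in\{\ell,K\}$ there is a polynomial $Q\ge0$ of degree at most $n$ such that $\|Q\|\le\beta/4$ and*
$$Q\ge1\quad\text{and}\quad\sqrt{\kappa_n}\le HQ\qquad\text{on }S_n.$$

*Proof.* See Appendix A. ∎

The remaining parameters are
$$s_0=\frac{\beta}{2H},\qquad c_0=\frac{\eta^2s_0^2}{K},\qquad \lambda=\frac{c_0}{32},\qquad \xi=\frac{\varepsilon}{20},\qquad \delta^2=\frac{\xi^6}{1024\,k\Gamma^2},\qquad \frac1\tau=\left\lceil\frac{10}{c_0\xi^2}\right\rceil .$$
The first three are at least $\Lambda^{-O(k)}$ and do not depend on $\varepsilon$ or $d$. By Lemma 2, every $\Gamma$-tame link satisfies
$$\|\sigma(z)-\sigma(z')\|\le\xi\qquad\text{if } z\sim N(0,I_k)\text{ and }\mathbb E|z-z'|^2\le2k\delta^2. \tag{4}$$
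Two predictors with values in $[-1,1]$ at $L^2$ distance at most $\xi$ have losses that differ by at most $4\xi$.

### 4.1 Detecting a hidden direction

In this subsection, $x$ is standard Gaussian in some Euclidean space, and $r$ is a random variable with $\mathbb Er=0$ and $|r|\le2$. Define
$$\omega(t)=\min\{1,\max\{0,1-t\}\}.$$
The following procedure returns a positive semidefinite matrix. Quotients $0/0$ are read as zero. Appendix B explains how to obtain the required estimates from samples.

**Procedure Detect.**

1. Compute $\hat R\in\mathcal P_K$ within $L^2$ distance $\tau$ of $R=\mathsf T_Kr$.
2. For each $n\in\{\ell,K\}$, start from $P_0=0$. For $0\le i<1/\tau$, compute $\hat G_i\in\mathcal P_n$ within distance $\tau$ of
$$G_i=\mathsf T_n\big(r^2\omega(P_i(x))\big),$$
and set $P_{i+1}=P_i+\tau\hat G_i/\|\hat G_i\|$.
3. Return $M=\mathsf M(\hat R)+\tau\sum\mathsf M(\hat G_i)/\|\hat G_i\|$, where the sum covers both runs of step 2.

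**Proposition 2.** *The output satisfies $\operatorname{tr}M\le3\|r\|^2+8\tau$. Suppose also that $1\le\dim Z\le k$, and that a square-integrable $\Gamma$-regular function $h$ of $z=\Pi_Zx$ satisfies $\langle r,h\rangle>\eta\|r\|\|h\|$. Then*
$$\operatorname{tr}(\Pi_ZM)\ge\frac{s_0^2}{K}\|r\|^2-5\tau .$$

*Proof.* **The trace.** Let $\phi(t)=\int_t^\infty\omega$ and $\mathcal F(P)=\mathbb E[r^2\phi(P)]$. Then $\mathcal F\ge0$ and $\mathcal F(0)=\|r\|^2/2$. The gradient of $\mathcal F$ on $\mathcal P_n$ at $P_i$ is $-G_i$. Since $\omega$ is $1$-Lipschitz and $r^2\le4$,
$$\mathcal F(P_{i+1})\le\mathcal F(P_i)-\tau\frac{\langle G_i,\hat G_i\rangle}{\|\hat G_i\|}+2\tau^2\le\mathcal F(P_i)-\tau\|\hat G_i\|+3\tau^2 .$$
Each run therefore satisfies
$$\tau\sum_i\|\hat G_i\|\le\tfrac12\|r\|^2+3\tau. \tag{5}$$
Together with (1) and $\|\hat R\|^2\le2\|r\|^2+2\tau$, this proves the first claim.

For the second claim, normalize $\|h\|=1$ and apply Lemma 3.

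**Case 1: $\langle r,\bar h\rangle\ge\eta\|r\|/2$.** Since $r$ has mean zero, $\bar h$ depends only on $z$, and $\|\bar h\|\le1$,
$$\langle r,\bar h\rangle\le\|\mathbb E_ZR\|+\|r\|\,\|\bar h_{>K}\|.$$
Thus $\|\mathbb E_ZR\|\ge\eta\|r\|/4$, and
$$\|\mathbb E_Z\hat R\|^2\ge\tfrac12\|\mathbb E_ZR\|^2-\tau^2\ge\frac{\eta^2}{32}\|r\|^2-\tau .$$
The claim follows from (1), because $s_0^2\le\eta^2/32$.

**Case 2: $\langle r,\bar h\rangle<\eta\|r\|/2$.** Now $\mathbb E[|rh|\mathbf 1_{|h|>T}]\ge\eta\|r\|/2$. Put
$$u=\min\{r^2/\|r\|^2,\ h^2\}.$$
The maximum of the same two quantities has expectation at most $2$, so Cauchy–Schwarz gives $\mathbb E[u\mathbf 1_{|h|>T}]\ge\eta^2/8=2\beta$. Choose $n\in\{\ell,K\}$ with $\mathbb E[u\mathbf 1_{S_n}]\ge\beta$. Let $Q$ be the corresponding polynomial from Lemma 3, and consider the run of degree $n$.

For $0<s<s_0$, let $i=i(s)=\lfloor s/\tau\rfloor$ and
$$A_s=\{z\in S_n:\ sQ(z)\le s_0\}.$$
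We have $\|P_i\|\le s$. On $A_s$, inequality (2) therefore gives $\mathbb E_Z|P_i|\le sHQ\le\beta/2$. Using $Q\ge0$ and $\omega(t)\ge\max\{0,1-|t|\}$, we obtain
$$\frac{\mathbb E[r^2\omega(P_i)Q]}{\|r\|^2}\ \ge\ \mathbb E\big[(u-h^2|P_i|)\,Q\mathbf 1_{A_s}\big]\ \ge\ \mathbb E\big[(u-\tfrac\beta2h^2)\,Q\mathbf 1_{A_s}\big].$$
Since $Q-\mathbb EQ\in\mathcal P_n$ and $0\le\mathbb EQ\le\beta/4$, we also have
$$\langle G_i,Q\rangle=\mathbb E[r^2\omega(P_i)(Q-\mathbb EQ)]\ge\mathbb E[r^2\omega(P_i)Q]-\tfrac\beta4\|r\|^2 .$$
For every $z\in S_n$, the bound $Q(z)\ge1$ implies $\int_0^{s_0}Q(z)\mathbf 1_{A_s}(z)\,ds=s_0$. Integrating over $s$ therefore gives
$$\int_0^{s_0}\langle G_{i(s)},Q\rangle\,ds\ \ge\ s_0\|r\|^2\Big(\beta-\frac\beta2-\frac\beta4\Big)=\frac\beta4\,s_0\|r\|^2 .$$
On the other hand, $\langle G_i,Q\rangle\le\frac\beta4\|\mathbb E_ZG_i\|$. As $s_0\le1$, it follows that
$$\tau\sum_i\|\mathbb E_Z\hat G_i\|\ge s_0\|r\|^2-\tau .$$
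Combine this with (5) and the inequality $a^2/b\ge2s_0a-s_0^2b$ to get
$$\tau\sum_i\frac{\|\mathbb E_Z\hat G_i\|^2}{\|\hat G_i\|}\ge2s_0\big(s_0\|r\|^2-\tau\big)-s_0^2\big(\tfrac12\|r\|^2+3\tau\big)\ge s_0^2\|r\|^2-5\tau .$$
An application of (1) finishes the proof. ∎

### 4.2 Stopping or improving

Let $N$ be the least even integer with $N\ge6/\delta^4$. Divide $\mathbb R$ into $N$ intervals of equal Gaussian measure. Let $[t]$ be the point nearest to zero in the closure of the interval containing $t$. Then $(t-[t])^2\le t^2-[t]^2$. On each bounded interval, $t^2$ is at most the value of $[\,\cdot\,]^2$ on the next interval outward. Hence, for standard Gaussian $t$,
$$\mathbb E(t-[t])^2\le\mathbb E\big[t^2;\ t\text{ lies in an unbounded interval}\big]\le\sqrt{6/N}\le\delta^2. \tag{6}$$

Let $V\subset\mathbb R^d$ have dimension at most $k$, and fix an orthonormal basis of $V$. Applying the partition to each coordinate in this basis divides $\mathbb R^d$ into $N^{\dim V}$ equally likely *cells*. Write $[x]_V\in V$ for the coordinatewise rounding of $\Pi_Vx$, and define the residual
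$$r=y-\mathbb E[y\mid\text{cell}].$$
Conditionally on any cell, $\Pi_{V^\perp}x$ is standard Gaussian, $r$ has mean zero, and $|r|\le2$. Run Detect on this pair in every cell, and let $M_V$ be the average of the outputs. We associate two finite sets with $V$.

- The set of *directions* $\mathcal D(V)$ consists of the basis of $V$ and the top $\lceil16k/c_0\rceil$ vectors of an orthonormal eigenbasis of $M_V$ in $V^\perp$, or all of them if there are fewer.
- Let $J=\lceil\eta^{-2}\rceil$, and choose any subspace $V^+\supset V$ of dimension $\min\{d,\dim V+Jk\}$. The set of *candidates* $\mathcal L(V)$ is a $\delta$-net, in Frobenius norm, of the frames with columns in $V^+$.

Neither set depends on a link. To analyze them, fix a $\Gamma$-tame link $\sigma$ and a frame $U$, and put $f(x)=\sigma(U^\top x)$.

Let $W\in\mathbb R^{d\times k}$ be any matrix, regarded as a guess for $U$, and let $V$ be its column space. Split the singular value decomposition of the error $D=U-W$ as $D=D_1+D_0$, where $D_1$ retains the singular values that are at least $\delta$. Define
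$$Y=\operatorname{col}(D_1),\qquad A=\Pi_{V^\perp}D_1,\qquad Z=\operatorname{col}(A)=\Pi_{V^\perp}Y,$$
$$\tilde f(x)=\sigma(U^\top[x]_V+A^\top x),\qquad h=\tilde f-\mathbb E[\tilde f\mid\text{cell}].$$
Since $\Pi_{V^\perp}U=\Pi_{V^\perp}D$, the arguments of $\sigma$ in $f$ and $\tilde f$ differ by
$$U^\top(\Pi_Vx-[x]_V)+D_0^\top\Pi_{V^\perp}x.$$
The two terms are independent, the second has mean zero, and each has second moment at most $k\delta^2$. By (4),
$$\|f-\tilde f\|\le\xi. \tag{7}$$
Note also that $\|r\|\le1$ and $\|h\|\le1$.

**Definition 2.** The guess $W$ is *terminal* for $(\sigma,U)$ if $\langle r,h\rangle\le2\eta\|r\|\|h\|+\xi$.

The algorithm never needs to test this condition.

**Lemma 4.** *If $W$ is terminal, then some $U'\in\mathcal L(V)$ satisfies $L(\sigma,U')\le(1+\alpha)L(\sigma,U)+\varepsilon$.*

*Proof.* By (4), replacing a frame in $V^+$ by its nearest net point changes the loss by at most $4\xi$. This settles the case $V^+=\mathbb R^d$.

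Otherwise, write $V^+$ as the orthogonal sum of $V$ and $k$-dimensional subspaces $Z_1,\dots,Z_J$. Choose orthogonal maps $O_i$ that fix $V$ pointwise and send $\operatorname{col}(\Pi_{V^\perp}U)$, which contains $Z$, into $Z_i$. Then $O_iU$ is a frame in $V^+$.

The function $h^{(i)}(x)=h(O_i^\top x)$ has norm $\|h\|$. It depends only on the cell and on $\Pi_{Z_i}x$, and it has mean zero in every cell. These $J$ functions are therefore orthogonal. By Bessel's inequality, some $i$ satisfies
$$|\langle r,h^{(i)}\rangle|\le\eta\|r\|\|h\|.$$
Put $\Delta=\|\mathbb E[y-\tilde f\mid\text{cell}]\|^2+\|r\|^2+\|h\|^2$. Then
$$\|y-\tilde f\|^2=\Delta-2\langle r,h\rangle\ge(1-2\eta)\Delta-2\xi,$$
$$\|y-\tilde f\circ O_i^\top\|^2=\Delta-2\langle r,h^{(i)}\rangle\le(1+\eta)\Delta .$$
Inequality (7) remains true after composing both functions with $O_i^\top$. Hence the net point $U'$ nearest to $O_iU$ satisfies
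$$L(\sigma,U')\le\frac{1+\eta}{1-2\eta}\big(L(\sigma,U)+6\xi\big)+8\xi\le(1+\alpha)L(\sigma,U)+20\xi .$$
Since $20\xi=\varepsilon$, this is the claim. ∎

**Lemma 5.** *If $W$ is not terminal, then some $v\in\mathcal D(V)$ satisfies $|\Pi_Yv|^2\ge\lambda$.*

*Proof.* The hypothesis implies $\|r\|>\xi$ and $h\ne0$, so $Z\neq\{0\}$. In each cell, $h$ is a $\Gamma$-regular function of $\Pi_Zx$, because $\sigma$ is tame.

Use a subscript $c$ for norms and inner products conditional on the cell $c$. Call the cell *active* if $\langle r,h\rangle_c>\eta\|r\|_c\|h\|_c$. By Cauchy–Schwarz,
$$2\eta\|r\|\|h\|<\langle r,h\rangle\le\eta\|r\|\|h\|+\|h\|\,\big(\mathbb E\big[\|r\|_c^2\,\mathbf 1_{c\text{ active}}\big]\big)^{1/2}.$$
Thus the active cells carry at least an $\eta^2$ fraction of $\|r\|^2$. Averaging Proposition 2 over the cells gives
$$\operatorname{tr}(\Pi_ZM_V)\ge c_0\|r\|^2-5\tau. \tag{8}$$
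By the choice of $\tau$, the right side is at least $c_0\|r\|^2/2$. Similarly, $\operatorname{tr}M_V\le4\|r\|^2$.

Since $\dim Z\le k$, the eigenvalues of $M_V$ below $c_0\|r\|^2/(4k)$ contribute at most $c_0\|r\|^2/4$ to $\operatorname{tr}(\Pi_ZM_V)$. There are at most $16k/c_0$ other eigenvalues, and their sum is at most $4\|r\|^2$. Hence some eigenvector $v\in\mathcal D(V)\cap V^\perp$ has $|\Pi_Zv|^2\ge c_0/16$.

It remains to pass from $Z$ to $Y$. If a basis vector $v'$ of $V$ has $|\Pi_Yv'|^2\ge1/(2k)$, we are done, since $\lambda\le1/(2k)$. Otherwise $\|\Pi_V\Pi_Y\|_F^2\le1/2$. The unit vector along $\Pi_Zv$ then equals $\Pi_{V^\perp}e$ for some $e\in Y$ with $|e|^2\le2$. Since $v\cdot e=|\Pi_Zv|$, we get $|\Pi_Yv|^2\ge c_0/32=\lambda$. ∎

### 4.3 The list of candidates

We can now prove the main result.

**Theorem 1.** *Suppose $|y|\le1$. There is an algorithm that, given $k,\Gamma,\alpha,\varepsilon,\zeta$, uses*
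$$d^{\Lambda^{O(1)}}\varepsilon^{-O(k)}\log(1/\zeta)\ \text{ samples}\qquad\text{and}\qquad d^{\Lambda^{O(1)}}\varepsilon^{-\Lambda^{O(k)}}\log(1/\zeta)\ \text{ time},$$
*and outputs a list $\mathcal L$ of at most $\varepsilon^{-\Lambda^{O(k)}}$ frames. With probability at least $1-\zeta$, simultaneously for all $\Gamma$-tame links $\sigma:\mathbb R^k\to[-1,1]$,*
$$\min_{U'\in\mathcal L}L(\sigma,U')\le(1+\alpha)\inf_UL(\sigma,U)+\varepsilon .$$

*Proof.* The algorithm builds a tree whose nodes are pairs $(W,B)$, with $W\in\mathbb R^{d\times k}$ and $B\in\mathbb R^{k\times k}$ invertible. The matrix $B$ tracks the scale of the error, which keeps the number of children independent of $\varepsilon$.

Let $\varsigma=\lambda/(64k^2)$. The root is $(0,I_k)$, and the children of $(W,B)$ are all pairs
$$\big(W+va^\top B^{-1},\ B\Theta\big).$$
Here $v\in\mathcal D(\operatorname{col}W)$, while the vector $a\in\mathbb R^k$ and the invertible matrix $\Theta\in\mathbb R^{k\times k}$ have entries in $\varsigma\mathbb Z\cap[-4,4]$. The tree has depth $\lceil4k\lambda^{-1}\log(2/\delta^2)\rceil+1$. The output is the union of the sets $\mathcal L(\operatorname{col}W)$ over all nodes.

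Appendix B verifies the resource bounds and shows that, with probability at least $1-\zeta$, every call to Detect has the required accuracy. This event does not involve a link or a target frame. Assume that it holds, and fix $\sigma$ and $U$. By Lemma 4, it suffices to find a terminal node.

For a node $(W,B)$, put $D=U-W$ and
$$F=\begin{pmatrix}D\\ \delta I_k\end{pmatrix}B,\qquad \Phi=\det(D^\top D+\delta^2I_k).$$
Call the node *balanced* if the singular values of $F$ lie in $[1/2,2]$. The root is balanced and has $\Phi\le2^k$, while every node has $\Phi\ge\delta^{2k}$. Given the depth of the tree, it is enough to prove the following claim.

*A balanced node that is not terminal has a balanced child with $\Phi'\le e^{-\lambda/4}\Phi$.*

Take $v$ from Lemma 5, and put $\tilde v=(v,0)\in\mathbb R^{d+k}$ and $b=F^\top\tilde v$. First consider the unrounded update $F_1=F-\tilde vb^\top/2$. It satisfies
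$$F_1^\top F_1=F^\top F-\tfrac34bb^\top\succeq\tfrac14F^\top F,$$
so its singular values lie in $[1/4,2]$. By the matrix determinant lemma,
$$\frac{\det F_1^\top F_1}{\det F^\top F}=1-\tfrac34\,v^\top D(D^\top D+\delta^2I_k)^{-1}D^\top v\le1-\tfrac38|\Pi_Yv|^2\le e^{-3\lambda/8}.$$

Let $\Theta_1=(F_1^\top F_1)^{-1/2}$, which has operator norm at most $4$. Obtain $a$ and $\Theta$ by rounding the entries of $b/2$ and $\Theta_1$ toward zero to multiples of $\varsigma$. Put $F_2=F-\tilde va^\top$. Then $\|F_2-F_1\|_{\mathrm{op}}\le k\varsigma$, so each singular value grows by a factor of at most $1+4k\varsigma$. Therefore
$$\frac{\Phi'}{\Phi}=\frac{\det F_2^\top F_2}{\det F^\top F}\le e^{8k^2\varsigma-3\lambda/8}=e^{-\lambda/4}.$$
Finally, $F_1\Theta_1$ has orthonormal columns and
$$\|F_2\Theta-F_1\Theta_1\|_{\mathrm{op}}\le7k\varsigma<1/2.$$
Thus $\Theta$ is invertible, and the corresponding child, whose matrix is $F_2\Theta$, is balanced. ∎

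### 4.4 Oscillating links

Links such as the cosine have infinitely many monotone pieces. The same list covers them as well.

**Proposition 3.** *For $k=1$, the conclusion of Theorem 1 also holds for all links $\sigma:\mathbb R\to[-1,1]$ whose Lipschitz constant is at most $\Gamma\sqrt{\operatorname{Var}_\gamma\sigma}$.*

*Proof.* Tameness was used only to prove (4) and (8). The first holds here because $\sigma$ is $\Gamma$-Lipschitz.

For (8), let $W$ be non-terminal. Then $Z\ne\{0\}$, so $D_0=0$ and $A=\Pi_{V^\perp}U$. Apply Proposition 1(1) to two inputs that share their $V$-component and are otherwise independent. This gives
$$\|f-\mathbb E_Vf\|^2=\sum_{n\ge1}\big(1-(1-|A|^2)^n\big)\|\sigma_n\|^2\ge|A|^2\operatorname{Var}\sigma .$$
Since $h=\tilde f-\mathbb E_V\tilde f$, inequality (7) yields $|A|\sqrt{\operatorname{Var}\sigma}\le\|h\|+\xi$. In every cell, $h$ is therefore a $\Gamma(\|h\|+\xi)$-Lipschitz function of $\Pi_Zx$. By Proposition 1(2) and $K\ge\Gamma^2/\eta^2$, its part of degree above $K$ has norm at most $\eta(\|h\|+\xi)$.

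Let $\vartheta^2$ be the average over cells of $\|\mathbb E_ZR\|_c^2$, where $R$ is as in Detect. Then
$$2\eta\|r\|\|h\|+\xi<\langle r,h\rangle\le\vartheta\|h\|+\eta\|r\|(\|h\|+\xi),$$
so $\vartheta\ge\eta\|r\|$. By (1), $\operatorname{tr}(\Pi_ZM_V)\ge(\eta^2\|r\|^2/2-\tau)/K$, which implies (8). ∎

## 5 Learning guarantees

We now allow unbounded labels and links, and select one model from the list. Fix $p>2$. In this section, implicit constants may depend on $p$.

**Theorem 2.** *Suppose $\mathbb Ey^2<\infty$, and let $\Sigma$ be a class of $\Gamma$-tame links on $\mathbb R^k$ with $\mathbb E_\gamma|\sigma|^p\le1$. With sample size and running time of the form given in Theorem 1, one can compute a link $\hat\sigma$ and a frame $\hat U$ such that, with probability at least $1-\zeta$,*
$$L(\hat\sigma,\hat U)\le(1+\alpha)\,\mathrm{opt}(\Sigma)+\varepsilon .$$
*Moreover, the following hold.*

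**(a)** *If $\Sigma$ consists of one known link $\sigma$, one can take $\hat\sigma=\sigma$. For $k=1$, this also holds for every known $\Gamma$-Lipschitz link with mean zero and variance one, without the tameness and moment assumptions.*

**(b)** *If $k=1$ and the links in $\Sigma$ have at most $m$ monotone pieces, then $\hat\sigma$ can be chosen with at most $m$ monotone pieces.*

**(c)** *If the labels and the links take values in $\{\pm1\}$, then $\hat\sigma$ can be chosen to do so too, also together with (b).*

*Proof.* **Clipping.** Let $\bar\sigma$ be $\sigma$ clipped to $[-b,b]$, where $b=(\alpha\varepsilon)^{-1/(p-2)}$. Then $\|\sigma-\bar\sigma\|^2\le b^{2-p}=\alpha\varepsilon$. For every frame, each of $L(\sigma,U)$ and $L(\bar\sigma,U)$ is therefore at most $1+\alpha$ times the other, plus $2\varepsilon$.

Let $\bar y$ be $y$ clipped to $[-b',b']$, where $b'=3b/\alpha$. For every number $g$ with $|g|\le b$,
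$$(y-g)^2-(\bar y-g)^2=(y-\bar y)(y+\bar y-2g)$$
lies between $(1-\alpha/3)(y^2-\bar y^2)$ and $(1+\alpha/3)(y^2-\bar y^2)$. The ratio of these two factors is at most $1+\alpha$. Among predictors bounded by $b$, a guarantee with factor $1+\alpha$ for $\bar y$ thus implies the same guarantee for $y$.

Divide $\bar y$ and the clipped links by $b'$. Apply Theorem 1 with accuracy $\varepsilon'=\varepsilon/b'^2$, and let $\xi$ and $N$ be the corresponding parameters.

**Selection.** For a known link, choose the frame in $\mathcal L$ with the smallest empirical clipped loss on a fresh sample, and output it with the original link.

For an unknown link, minimize this empirical loss jointly over $\mathcal L$ and over step functions. We use the step functions that are constant on the $N^k$ cells of $\mathbb R^k$ and take values in $\xi\mathbb Z\cap[-b/b',b/b']$. By (4) and (6), every rescaled clipped link is within $2\xi$ of such a function: round its argument by $[\,\cdot\,]$ and its value toward zero.

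By Hoeffding's inequality, a sample of size
$$O\Big(\varepsilon'^{-2}\big(\log|\mathcal L|+N^k\log(1/\xi)+\log(1/\zeta)\big)\Big)$$
estimates all these losses to within $\varepsilon'$. For each frame, the minimization over step functions separates over the cells.

Undoing the rescaling and clipping gives loss at most $(1+\alpha)^3\mathrm{opt}(\Sigma)+O(\varepsilon)$. Dividing $\alpha,\varepsilon,\zeta$ by absolute constants at the outset gives the stated guarantee.

**The remaining assertions.** For (b), both roundings are nondecreasing maps, so they do not increase the number of monotone pieces. The best step function with at most $m$ pieces is found by dynamic programming. The state records the current cell, its value, the number of pieces used, and the direction of the current piece.

For (c), omit the clipping and use the value set $\{\pm1\}$.

A Lipschitz link as in (a) satisfies $|\sigma(t)|\le\Gamma(|t|+1)$. Some $b=\mathrm{poly}(\Gamma/(\alpha\varepsilon))$ therefore gives $\|\sigma-\bar\sigma\|^2\le\min\{\alpha\varepsilon,1/4\}$. Then $\operatorname{Var}\bar\sigma\ge1/4$, and Proposition 3 applies to $\bar\sigma/b'$ with $2\Gamma$ in place of $\Gamma$. ∎

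The moment bound only fixes the scale. If $\mathbb E|\sigma|^p\le b_0^p$ with $b_0\ge1$, the same result holds with $\varepsilon/b_0^2$ in the resource bounds. For $\pm1$ values, the squared loss is four times the classification error. Combining Theorem 2 with Lemma 1 gives the following consequences, stated for a constant failure probability.

**Corollary 1.** *With Gaussian inputs and arbitrary labels, error $(1+\alpha)\,\mathrm{opt}+\varepsilon$ is achievable for each of the following classes.*

1. *Single-index models whose link, known or unknown, has at most $m$ monotone pieces and $p$-th moment at most one. The algorithm uses $d^{\mathrm{poly}(m/\alpha)}\mathrm{poly}(1/\varepsilon)$ samples and $(d/\varepsilon)^{\mathrm{poly}(m/\alpha)}$ time. It returns a single-index model with at most $m$ monotone pieces.*
2. *Neurons with any fixed Lipschitz link $\sigma$, in time $(d/\varepsilon)^{C(\sigma,\alpha)}$. The output is a neuron with the same link.*
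3. *Halfspaces with arbitrary threshold, under classification error, in time $(d/\varepsilon)^{\mathrm{poly}(1/\alpha)}$. The output is a halfspace or a constant.*
4. *Boolean functions of $k$ halfspaces, under classification error, in time $(d/\varepsilon)^{C(k,\alpha)}$.*
5. *ReLU networks $f$ with $q$ hidden neurons, arbitrary depth, weights and biases, and $\mathbb E|f(x)|^p\le1$, in time $(d/\varepsilon)^{C(q,\alpha)}$.*

*In the last two cases, the output is an index model with a piecewise constant link.*

## 6 Discussion and open problems

For statistical query algorithms, the exponent of $d$ in Corollary 1(1) must grow polynomially in both parameters. Agnostic learning of halfspaces to additive error $\alpha$ has statistical query complexity $d^{\Omega(1/\alpha^2)}$ [10], and a $(1+\alpha)$-approximation with $\varepsilon=\alpha$ has additive error $O(\alpha)$. There are also $\pm1$-valued links with $O(m)$ pieces that are orthogonal to all polynomials of degree below $m$. They lead to complexity $d^{\Omega(m)}$ even without noise [12]. Thus some bound on the oscillation of the link is needed for any polynomial-time guarantee in that model.

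We have not optimized the exponents, and the algorithm is not intended to be practical. For single-index models, the sample size is a fixed polynomial in $1/\varepsilon$, whereas the exponent of $1/\varepsilon$ in the running time depends on $m$ and $\alpha$. This dependence comes from the search tree and the nets. Can the search be pruned so that the exponent becomes an absolute constant?

Finally, we used the independence of orthogonal projections of the input, as well as rotation invariance. It would be interesting to know whether a similar approximation scheme exists for isotropic log-concave inputs.

## Appendix A. Proof of Lemma 3

We use two results from approximation theory.

- *Jackson's theorem on a ball* (a weak form of [18]). If $\chi$ is $L_0$-Lipschitz on the ball of radius $\varrho$ about the origin in $\mathbb R^j$, then for each $n\ge1$ some polynomial of degree at most $n$ approximates it there with uniform error at most $Cj^2L_0\varrho/n$. The constant $C$ is absolute.
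- *Chebyshev's growth bound.* If a polynomial $P$ of degree at most $n$ satisfies $|P|\le2$ on that ball, then $|P(z)|\le2(2|z|/\varrho)^n$ outside it. This is the univariate bound applied on lines through the origin.

Put $\mu=\eta/48$, $T=2/\mu^2$ and $t=\mu^4/(4\Gamma)$. Let $K=2n$, where $n$ is the least integer such that
$$n\ge\max\{\ell,\Gamma^2/\eta^2\},\qquad 8T^2(k\Gamma^2/n)^{1/3}\le\frac{\eta^2}{16},\qquad \frac{Ck^2\sqrt{80n}}{tn}\le\mu .$$
Then $K\le\Lambda^{O(1)}$. Set $H=2(K+1)^{k/4}e^{3\ell}$. Since $\ell=O(k+\log(1/\alpha))$, we have $H\le\Lambda^{O(k)}$.

**Proof of (a).** Let $z,z'$ be $\rho$-correlated standard Gaussians with $\rho=1-1/K$, so that $\mathbb E|z-z'|^2\le k/n$. For $i>K$ we have $2(1-\rho^i)\ge1$. Proposition 1(1) and Lemma 2 give
$$\|\bar h_{>K}\|^2\le2\sum_i(1-\rho^i)\|\bar h_i\|^2=\|\bar h(z)-\bar h(z')\|^2\le\eta^2/16 .$$

**Proof of (b).** Let
$$S=\{h>T\}\cup\{h\le-T\},\qquad S_\ell=\{|z|^2>12\ell\},\qquad S_K=S\setminus S_\ell.$$

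For $S_\ell$, take $Q(z)=(|z|^2/(12\ell))^{\ell/2}$, which is at least one on $S_\ell$. By Proposition 1(5) and $j\le\ell$, we have $\|Q\|\le2^{-\ell}\le\beta/4$. The second bound in (3) gives $\sqrt{\kappa_\ell}\le48^{\ell/2}Q\le HQ$ on $S_\ell$.

For $S_K$, we may assume $S\neq\emptyset$, since otherwise $Q=0$ works. Let
$$\chi(z)=\max\{0,\,1-\operatorname{dist}(z,S)/t\}.$$
This function is $(1/t)$-Lipschitz and equals one on $S$. It vanishes outside $S\cup\partial_t\{h>T\}\cup\partial_t\{h>-T\}$, a set of measure at most $T^{-2}+2\Gamma t\le\mu^4$. Hence $\|\chi\|_{L^4}\le\mu$.

Put $\varrho=\sqrt{80n}$. Jackson's theorem gives a polynomial $P$ of degree at most $n$ with $|P-\chi|\le\mu$ on the ball of radius $\varrho$, which contains $S_K$. By the growth bound and Proposition 1(5),
$$\|P\mathbf 1_{|z|>\varrho}\|_{L^4}\le2\left(\frac{4(j+4n)}{80n}\right)^{n/2}\le2^{1-n}\le\beta/2\le\mu .$$
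Thus $\|P\|_{L^4}\le3\mu$. The polynomial $Q=4P^2$ is nonnegative, has degree at most $K$, and satisfies $\|Q\|\le36\mu^2=\beta/4$. On $S_K$ we have $Q\ge4(1-\mu)^2\ge1$, and the first bound in (3) gives $\sqrt{\kappa_K}\le H\le HQ$. ∎

## Appendix B. Samples and running time in Theorem 1

**Size of the search.** A node has at most
$$(k+\lceil16k/c_0\rceil)\,(9/\varsigma)^{k^2+k}\le\Lambda^{O(k^3)}$$
children, and the depth is at most $\Lambda^{O(k)}\log(1/\varepsilon)$. The tree therefore has at most $\varepsilon^{-\Lambda^{O(k)}}$ nodes. Each net $\mathcal L(V)$ can be built by taking polar factors of a grid of matrices in the coordinates of $V^+$, and has size $(Jk/\delta)^{O(Jk^2)}$. This proves the bound on $|\mathcal L|$.

**Estimation.** Process the tree one level at a time. At each level, use one round to estimate the cell means of $y$, one round for $\hat R$, and one round for each iteration of step 2 of Detect. Every round draws a fresh sample, shared by all nodes and cells of that level. Conditionally on the earlier rounds, the quantities to be estimated are fixed.

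Estimate each cell mean to within $\tau/8$ by a number in $[-1,1]$. Using this estimate in the definition of $r$ changes $r$ and $r^2$ by at most $\tau/2$ pointwise. Since $\mathsf T_n$ is a contraction, it changes $R$ and $G_i$ by at most $\tau/2$. It then suffices to estimate each of their at most $(d+1)^K$ Hermite coefficients to within $\tau(d+1)^{-K/2}/2$.

Each such coefficient, and each cell mean, has the form
$$\mathbb E\big[N^{\dim V}\,\mathbf 1_{\text{cell}}\;u(x,y)\,\psi_\nu(\Pi_{V^\perp}x)\big]$$
for a known function $u$ with $|u|\le4$. The integrand has second moment at most $16N^k$, because the cell is independent of $\Pi_{V^\perp}x$. The total number of estimates is at most $\mathcal N=d^{O(K)}\varepsilon^{-\Lambda^{O(k)}}$. By the median-of-means estimator and a union bound,
$$O\big(N^k(d+1)^K\tau^{-2}\log(\mathcal N/\zeta)\big)$$
samples per round make all estimates accurate with probability at least $1-\zeta$.

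There are $O(1/\tau)$ rounds per level, with $1/\tau\le\Lambda^{O(k)}\varepsilon^{-2}$ and $N\le(\Lambda/\varepsilon)^{O(1)}$. This gives the sample bound. The matrices $\mathsf M(\cdot)$ are explicit quadratic functions of the Hermite coefficients. The work at each node is therefore at most the sample size times a polynomial in $d^K$, $N^k$ and $1/\tau$, plus the cost of listing its children and its net. Multiplying by the number of nodes gives the running time. ∎
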